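\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{How many communities can orthogonal symmetric\\ non-negative matrix factorization detect?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the exact limit of consistency of orthogonal symmetric non-negative matrix tri-factorization in the four parameter stochastic block model. With $N$ nodes, $K$ equal communities and constant connection probabilities $a$ and $b$, Paul and Chen gave the sufficient condition $K=o((N/\log N)^{1/3})$. For $K=o(N)$, we show that the factorization of the adjacency matrix or of the normalized Laplacian is consistent if and only if
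\[
K\le (1+o(1))\,\frac{|a-b|}{\sqrt{b(1-b)}}\left(\frac{N^3}{12\log N}\right)^{1/4}.
\]
Beyond this value we compute the limiting mis-clustering rate in closed form. It rises continuously from $0$ to $1$ as $K$ increases by a further factor $2^{3/4}$. In a polynomially wide range of $K$, the factorization finds the community subspace while the leading eigenspace is asymptotically orthogonal to it. Finally, under the degree corrected model, an arbitrarily small fixed amount of degree heterogeneity can lower the critical exponent from $3/4$ to exactly $2/3$.
\end{abstract}

\noindent\textit{Keywords:} community detection, lower bounds, non-negative matrix factorization, overfitting, stochastic block model.

\section{Introduction}

Large networks often contain many small communities, and so it is natural to ask how fast the number of communities $K$ may grow with the number of nodes $N$ before a clustering method breaks down. The usual test case is the four parameter stochastic block model (SBM). It has $K$ communities of size $s=N/K$, with connection probability $a$ inside a community and $b$ between communities \cite{rcy}.

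Several sufficient conditions are known. For constant $a$ and $b$, spectral clustering is consistent when $K=o(N^{1/2})$ \cite{lr}. Choi, Wolfe and Airoldi \cite{cwa} analyzed maximum likelihood with an unrestricted $K\times K$ connectivity matrix for $K=O(N^{1/2})$. Least squares estimates the matrix of edge probabilities with squared Frobenius error of order $K^2+N\log K$, and this rate is minimax \cite{glz,ktv}. Converted into a statement about labels, it gives consistency for $K=o(N^{2/3})$. Estimators which are told that all between-community probabilities are equal can handle $K$ of order $N$, up to logarithmic factors \cite{rqf,cx}. Recent work on $K\gg N^{1/2}$ has concentrated on what can be done in polynomial time \cite{cmsw,cgv}. These results do not say where a method that fits the whole connectivity matrix actually stops working.

Orthogonal symmetric non-negative matrix tri-factorization (OSNTF), introduced in \cite{ding}, is such a method. Paul and Chen \cite{pc} studied the consistency of its global optimum under the SBM and the degree corrected SBM (DCSBM) of \cite{kn}. In the four parameter model their condition is $K=o((N/\log N)^{1/3})$. They also asked how the subspace selected by OSNTF compares with the one used by spectral clustering. Dache, Vandaele and Gillis \cite{dvg} recently gave a scalable algorithm for the same objective, and pointed out that the objective ignores the unequal variances of the edges.

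In this paper we determine how far the condition of \cite{pc} can be improved. Suppose that $\sqrt{N\log N}\ll K\ll N$. We prove that OSNTF is consistent exactly when the smallest non-zero population eigenvalue, in absolute value, is asymptotically at least
\[
2\sqrt{b(1-b)}\,(N\log K)^{1/4},
\]
and we find the limiting mis-clustering rate below this threshold (Theorem \ref{th:sbm}). For constant $a$ and $b$, the exponent $1/3$ can therefore be replaced by $3/4$ and by nothing larger. The same theorem holds for least squares. The exponent $2/3$ is passed because the noise contributes nearly the same amount, of order $K^2$, to the fit of every candidate. This cancellation needs equal variances, and we give DCSBMs arbitrarily close to the SBM for which $2/3$ is the exact exponent (Theorem \ref{th:dc}). To our knowledge, neither the lower bounds nor consistency beyond $N^{2/3}$ were previously known for these estimators. As in \cite{pc}, the results concern global optima.

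Section 2 sets up the estimator and the models. Section 3 treats the spectral subspace and explains the threshold informally. Section 4 contains the main results, and Section 5 discusses their scope. All proofs are in the Appendix.

\section{Methods and models}

Let $A$ be the adjacency matrix of a simple graph on $[N]=\{1,\dots,N\}$, let $D$ be its diagonal matrix of degrees, and let $L=D^{-1/2}AD^{-1/2}$. We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|$ for the Frobenius, spectral and Euclidean norms, and $\ip{M}{M'}=\tr(M^TM')$. The vector of ones is $\one$, and $J=\one\one^T$.

Let $\mathcal H$ be the set of non-negative $N\times K$ matrices with orthonormal columns. The OSNTF of a non-negative symmetric matrix $Y$ minimizes $\|Y-HSH^T\|_F$ over $H\in\mathcal H$ and $S\ge0$. The best $S$ is $H^TYH$. Hence, as in \cite[Section 2.1]{pc}, the projection $\hat P=\hat H\hat H^T$ maximizes
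\begin{equation}
\|PYP\|_F^2\qquad\text{over}\qquad P\in\mathcal P=\{HH^T:H\in\mathcal H\}.\label{obj}
\end{equation}

\subsection{OSNTF and partitions}

A \emph{partition} is a surjective map $\pi:[N]\to[K]$. Its blocks are the sets $\pi^{-1}(k)$, and it is \emph{balanced} if they have equal sizes. The columns of $H\in\mathcal H$ have disjoint supports. We call $H$, or $HH^T$, \emph{compatible} with $\pi$ if column $k$ is supported in block $k$ for every $k$. Labelling each node by the largest entry in its row of $\hat H$ gives a partition $\hat\pi$ compatible with $\hat H$. Our results hold for every maximizer of (\ref{obj}) and every labelling of the zero rows.

For a vector $u$ with positive entries, let $P^u_\pi\in\mathcal P$ be the projection onto the span of the restrictions of $u$ to the blocks of $\pi$, and put $P_\pi=P^{\one}_\pi$. The first lemma shows that a large rank one component of $Y$ pulls the solution towards these projections.

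\begin{lem}\label{lem:det}
Let $P\in\mathcal P$ be compatible with $\pi$, let $u$ have positive entries, and put $v=u-Pu$.

(a) $\|P-P_\pi^u\|_F^2\le 2\|v\|^2/\min_iu_i^2$.

(b) Let $Y=buu^T+T$ with $b>0$ and $T$ symmetric, and put $c_0=b^2\|u\|^4+2bu^TTu$. Then
\[
\|PYP\|_F^2\le c_0+\|PTP\|_F^2-\tfrac12b^2\|u\|^2\|v\|^2+8\|T\|_2^2 .
\]
If $P=P^u_\pi$, then $\|PYP\|_F^2=c_0+\|PTP\|_F^2$.
\end{lem}

\subsection{The models}

Let $N=sK$ with $K\ge2$. The true labels form a balanced partition $z$ with membership matrix $Z\in\{0,1\}^{N\times K}$, and we put $\bar P=P_z=ZZ^T/s$. The variables $A_{ij}$, $i<j$, are independent Bernoulli variables whose means are the entries of
\begin{equation}
\mathcal A=\Theta\big(bJ+(a-b)ZZ^T\big)\Theta,\qquad \Theta=\diag(\theta_1,\dots,\theta_N),\quad \theta_i\in[\theta_0,1].\label{model}
\end{equation}
The numbers $b,\theta_0\in(0,1)$ are fixed, while $a\in[0,1]\setminus\{b\}$ may depend on $N$. We call (\ref{model}) the DCSBM, and the case $\Theta=I$ the SBM. Define
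\begin{equation}
\lambda=(a-b)s,\qquad \sigma^2=b(1-b),\qquad \ell=N\log K,\qquad \tau_N=\frac{\lambda^2}{\sigma^2\sqrt{\ell}}.
\end{equation}
Under the SBM, $\mathcal A=bJ+\lambda\bar P$, and $|\lambda|$ is the smallest absolute value of a non-zero eigenvalue of $\mathcal A$. Most of our statements concern the range
\begin{equation}
N\log N=o(K^2),\qquad K=o(N).\tag{R}
\end{equation}
In this range $s\to\infty$, $s=o(\sqrt N)$, $\ell\asymp N\log N$ and $\ell=o(K\sqrt\ell)$.

The mis-clustering rate $r(\pi)$ is the proportion of nodes on which $\pi$ and $z$ differ, minimized over permutations of the labels. We write $r_A$ and $r_L$ for $r(\hat\pi)$ when $Y=A$ and $Y=L$. The letters $c$ and $C$ denote positive constants which do not depend on $N$, $K$ or $a$. ``With high probability'' (whp) means with probability tending to one.

\section{Motivation and connection with spectral clustering}

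\subsection{The spectral subspace}

Without the non-negativity constraints, (\ref{obj}) is maximized by a leading eigenspace. In the range (R) the signal $|\lambda|$ is far below the spectral norm of the noise, so the finite rank theory \cite{bn} suggests that this eigenspace misses the communities. We record the version we need.

\begin{prop}\label{prop:spec}
Assume the SBM and (R). Let $\Pi$ be the projection onto the span of $K$ orthonormal eigenvectors of $A$, or of $L$, belonging to the largest eigenvalues, ordered either by value or by absolute value. Then $\ip{\Pi}{\bar P}/K\overset{p}{\to}0$.
\end{prop}

\subsection{Motivation through partly scrambled partitions}

The following calculation is only a guide to the proofs. Noise adds about $\sigma^2K^2$ to the objective (\ref{obj}) for every $P$, with a standard deviation of about $2\sigma^2K$ for balanced partitions. Keep a proportion $q$ of the true communities and regroup the other nodes freely. This retains a proportion $q$ of the signal $K\lambda^2$. There are about $e^{(1-q)\ell}$ ways to regroup, and they affect a proportion $1-q^2$ of the entries of $H^TAH$. Suppose their noise terms were independent Gaussian variables, as in the random energy model \cite{der}. In units of $2\sigma^2K\sqrt\ell$, and up to an additive constant, the best of these partitions would then score
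\begin{equation}
f_\tau(q)=\frac{\tau q}{2}+\sqrt{2(1-q)(1-q^2)}\label{f}
\end{equation}
with $\tau=\tau_N$. The true partition corresponds to $q=1$, which is optimal exactly when $\tau\ge4$. We will show that this score is attained in spite of the dependence, and that no other element of $\mathcal P$ does asymptotically better.

\section{Limits of consistency of OSNTF for community detection}

The analysis has three steps. We first replace the OSNTF objective by a signal term plus a noise term, both depending only on the partition. We then describe a partition by two numbers, which control its signal and its mis-clustering rate. Finally, we prove matching bounds for the noise term.

\subsection{Uniform approximation of the objective function}

We use the following standard inequalities.

\begin{prop}\label{prop:tools}
Let $\xi$ be a vector of independent centered random variables bounded by a constant.

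(a) (Hanson--Wright inequality \cite{rv}.) Let $G=\xi^TM\xi-\E\xi^TM\xi$. For $x>0$,
\[
\PP\big(|G|>C\|M\|_F\sqrt x+C\|M\|_2x\big)\le2e^{-x}.
\]
Equivalently, $\log\E e^{tG}\le Ct^2\|M\|_F^2$ whenever $|t|\,\|M\|_2\le c$.

(b) (\cite[Corollary 4.4.8]{ver}.) A symmetric $n\times n$ matrix whose entries on and above the diagonal are the coordinates of $\xi$ has spectral norm at most $C(\sqrt n+x)$ with probability at least $1-4e^{-x^2}$.

(c) (Talagrand \cite{tal}.) If $g$ is convex and $1$-Lipschitz, then $g(\xi)$ is within $x$ of its median with probability at least $1-4e^{-cx^2}$.
\end{prop}

The next lemma controls the centered noise uniformly over the feasible set.

\begin{lem}\label{lem:unif}
Let $W$ be a symmetric $N\times N$ matrix with zero diagonal, whose entries above the diagonal are independent, centered and bounded by a constant. Put $Q(P)=\|PWP\|_F^2-\E\|PWP\|_F^2$. Whp the following bounds hold for all $P,P'\in\mathcal P$, and for all $M=HSH^T-H'S'H'^T$ with $H,H'\in\mathcal H$ and $\|S\|_F,\|S'\|_F\le N^2$:
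\begin{align}
|Q(P)|&\le CK\sqrt{N\log N}+CN\log N,\label{u1}\\
|Q(P)-Q(P')|&\le C\sqrt{KN\log N}\,\|P-P'\|_F+CN\log N,\label{u2}\\
|\ip{W}{P\bar PP}|&\le C\sqrt{KN\log N},\label{u3}\\
|\ip WM|&\le C\big(K+\sqrt{N\log N}\big)\|M\|_F+1.\label{u4}
\end{align}
\end{lem}

Inequality (\ref{u4}) lets us carry the least squares argument of Gao, Lu and Zhou \cite{glz} over to OSNTF. This takes care of the smaller values of $K$.

\begin{lem}\label{lem:oracle}
Under the DCSBM, whp $r_A$ and $r_L$ are at most $C(K^2+N\log N)/(K\lambda^2)$.
\end{lem}

From here through Theorem \ref{th:sbm} we assume the SBM and (R). Obtain $A^0$ from $A$ by resampling every within-community pair independently with probability $b$. Then $A^0$ is an Erd\H os--R\'enyi graph. Put $W=A^0-\E A^0$. For a symmetric matrix $P$ define the signal and the noise by
\begin{equation}
\gamma(P)=\frac{\|P\bar PP\|_F^2}{K},\qquad
X(P)=\frac{1}{2\sigma^2K\sqrt\ell}\sum_{\{i,j\}\ne\{i',j'\}}P_{ii'}P_{jj'}W_{ij}W_{i'j'},
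\end{equation}
where the sum runs over ordered quadruples. If $P$ is a projection, then
\begin{equation}
\|PWP\|_F^2=2\sigma^2K\sqrt\ell\,X(P)+\sum_{i\ne j}(P_{ii}P_{jj}+P_{ij}^2)W_{ij}^2.\label{split}
\end{equation}

\begin{lem}\label{lem:red}
Let $\Phi(\pi)=\frac12\tau_N\gamma(P_\pi)+X(P_\pi)$. For the OSNTF of either $A$ or $L$, whp
\[
\|\hat P-P_{\hat\pi}\|_F^2=o(K)\qquad\text{and}\qquad \Phi(\hat\pi)\ge\max_\pi\Phi(\pi)-o(1+\tau_N).
\]
\end{lem}

\subsection{Characterizing mis-clustering}

Put $\varepsilon=1/\log s$, and fix a balanced reference partition. A \emph{cell} of $\pi$ is the intersection of a block of $\pi$ with a reference block. The \emph{core} $U$ of $\pi$ is the union of the cells with at least $\varepsilon s$ nodes. The \emph{type} of $\pi$ consists of $U$, the restriction of $\pi$ to $U$, and the block sizes of $\pi$. Let $I_U$ be the diagonal projection onto the coordinates in $U$. The type determines
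\begin{equation}
\tilde P_\pi=I_UP_\pi I_U,\qquad x=\frac{|U|}N,\qquad w=\frac{\|\tilde P_\pi\|_F^2}{K}=\frac{\ip{\tilde P_\pi}{P_\pi}}{K}.\label{core}
\end{equation}
Both $x$ and $w$ lie in $[0,1]$. The reference partition is $z$ unless we say otherwise.

\begin{lem}\label{lem:core}
(a) For any balanced reference partition there are $e^{o(\ell)}$ types, and a type contains at most $e^{(1-x)\ell}$ partitions.

(b) Uniformly in $\pi$, with $\gamma=\gamma(P_\pi)$,
\begin{gather*}
\gamma\le\min(x,w)+o(1),\qquad \gamma\le\ip{P_\pi}{\bar P}/K\le x+o(1),\\
x-6(x-\gamma)-2(w-\gamma)-o(1)\le 1-r(\pi)\le x+o(1).
\end{gather*}
\end{lem}

\subsection{The best fit to the noise}

The unspecified constants in Lemma \ref{lem:unif} cannot give a sharp threshold. The next lemma shows that, on the scale we need, $X$ has the exponential moments of a Gaussian process with covariance $\kappa/\ell$, where
\[
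\kappa(P,P')=\big(\ip{P}{P'}/K\big)^2 .
\]

\begin{lem}\label{lem:mgf}
Let each of $P_1,\dots,P_4$ have the form $I_UP_\pi I_U$ for some partition $\pi$ and some set $U\subset[N]$. Uniformly in these matrices, and in $t_1,\dots,t_4$ in any fixed bounded interval,
\[
\frac1\ell\log\E\exp\Big(\ell\sum_{k}t_kX(P_k)\Big)\le\frac12\sum_{k,m}t_kt_m\,\kappa(P_k,P_m)+o(1).
\]
If the partitions are balanced, equality holds.
\end{lem}

Combining this with the count of types gives an upper bound for all partitions at once.

\begin{lem}\label{lem:upper}
Whp, every partition $\pi$ satisfies $X(P_\pi)\le\sqrt{2(1-x)(1-w^2)}+o(1)$.
\end{lem}

The lower bound shows that the partitions of Section 3.2 attain this value. Its proof is a truncated second moment calculation, of the kind used for generalized random energy models \cite{kis}. We then use Frieze's idea \cite{fri} of amplifying a small probability by concentration.

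\begin{lem}\label{lem:lower}
Fix $q\in[0,1]$. Whp there is a balanced partition $\pi$ with $\gamma(P_\pi)\ge q$ and
\[
X(P_\pi)\ge\sqrt{2(1-q)(1-q^2)}-o(1).
\]
\end{lem}

\subsection{The limiting mis-clustering rate}

\subsubsection{SBM}

We can now state the main result.

\begin{thm}\label{th:sbm}
Assume the SBM and (R), and suppose that $\tau_N\to\tau\in[0,\infty]$. Then $r_A\overset p\to\varrho(\tau)$ and $r_L\overset p\to\varrho(\tau)$, where
\begin{equation}
\varrho(\tau)=\begin{cases}
1,&\tau\le\sqrt2,\\[2pt]
2-\dfrac{\big(\tau+\sqrt{\tau^2+48}\,\big)^2}{72},&\sqrt2<\tau<4,\\[6pt]
0,&\tau\ge4.
\end{cases}
\end{equation}
For both matrices, $\ip{\hat P}{\bar P}/K\overset p\to1-\varrho(\tau)$.
\end{thm}

In this model, condition (b) of \cite[Theorem 2]{pc} asks for $|\lambda|$ of order at least $N^{3/4}(\log N/K)^{1/4}$. By Theorem \ref{th:sbm} and a subsequence argument, the necessary and sufficient condition in the range (R) is $|\lambda|\ge(2-o(1))\sigma(N\log K)^{1/4}$. This is smaller by a factor of order $(N^2/K)^{1/4}$.

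The least squares block model fit to $A$ maximizes $\|P_\pi AP_\pi\|_F$ over partitions. The proof of Lemma \ref{lem:red} covers this estimator, so Theorem \ref{th:sbm} holds for it as well.

\subsubsection{DCSBM}

When the degree parameters vary, the expected contribution of the noise depends on $P$. The factorization can then gain an amount of order $K^2$ by spending nearly all of its columns on the nodes with the noisiest entries. Degree normalization changes which nodes these are, but does not remove the effect.

\begin{thm}\label{th:dc}
Assume the DCSBM with $a\ne b$ fixed.

(a) If $K=o(N^{2/3})$, then $r_A\overset p\to0$ and $r_L\overset p\to0$.

(b) Suppose that the empirical distribution of $\theta_1,\dots,\theta_N$ converges weakly to a law which has no atoms and has support $[\theta_0,1]$. If $K/N^{2/3}\to\infty$ and $K=o(N)$, then $r_A\overset p\to1$ and $r_L\overset p\to1$.
\end{thm}

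In particular, the term $K^2$ cannot be dropped from Lemma \ref{lem:oracle}.

\subsection{Application to the four parameter SBM}

We return to the setting of \cite[Section 4.4]{pc}.

\begin{cor}\label{cor}
Assume the SBM with $a\neq b$ fixed and $K=o(N)$, and put
\[
K_*=\frac{|a-b|}{\sqrt{b(1-b)}}\left(\frac{N^3}{12\log N}\right)^{1/4}.
\]
If $K/K_*\to t\in[0,\infty]$, then $r_A$ and $r_L$ converge in probability to $\varrho(4/t^2)$. The limit is $0$ if and only if $t\le1$, and it is $1$ if and only if $t\ge2^{3/4}$.
\end{cor}

For example, let $K\asymp N^{0.7}$. Under the SBM, OSNTF labels almost every node correctly. If the degree parameters are instead spread evenly over $[0.99,1]$, it labels almost every node incorrectly.

\section{Discussions}

Our results answer the question of \cite{pc} about subspaces for dense four parameter models with many communities. Let $a$ and $b$ be fixed. For $\sqrt{N\log N}\ll K\le K_*$, the normalized overlap with the community subspace tends to $1$ for OSNTF and to $0$ for the leading eigenspace. For $2^{3/4}K_*\le K\ll N$ it tends to $0$ for both. The failure of OSNTF is caused by overfitting, since communities of size $C\log N$ can still be recovered by an estimator that knows the form of the model \cite{cx}.

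We have kept $b$ fixed and the true communities of equal size, and the corresponding thresholds for sparse graphs are not addressed. Some of our error terms vanish only logarithmically, so the constants should be read as asymptotic. We make no claim that an efficient algorithm reaches the global optimum in the range (R). The lower bounds do show that solving the optimization problem exactly would not prevent the failure.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:det}}

Let $u^{(k)}$ be the restriction of $u$ to block $k$, and let $\phi_k$ be its angle with column $k$ of $H$. Then $\|P-P^u_\pi\|_F^2=2\sum_k\sin^2\phi_k$ and $\|v\|^2=\sum_k\|u^{(k)}\|^2\sin^2\phi_k$. This gives (a).

For (b), expand
\[
\|PYP\|_F^2=b^2\|Pu\|^4+2b(Pu)^TT(Pu)+\|PTP\|_F^2 .
\]
The identity follows because $P^u_\pi u=u$. In general, $\|Pu\|^4\le\|u\|^4-\|u\|^2\|v\|^2$ and $|(Pu)^TT(Pu)-u^TTu|\le2\|T\|_2\|u\|\|v\|$. It remains to use $4b\|T\|_2y\le\frac12b^2y^2+8\|T\|_2^2$ with $y=\|u\|\|v\|$. \qed

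\subsection{Proof of Lemma \ref{lem:unif}}

There are at most $K^N$ partitions, and the matrices compatible with one of them lie in a ball of radius $\sqrt K$ in an $N$ dimensional space. So $\mathcal H$ contains an $N^{-10}$-net, in Frobenius norm, of size $e^{CN\log N}$. Since $\|W\|_F\le CN$, moving to the nearest net points changes each side of each inequality by $o(1)$. It is therefore enough to take a union bound over pairs of net points.

We have $\|PWP\|_F^2=\mathrm{vec}(W)^T(P\otimes P)\mathrm{vec}(W)$, and $\mathrm{vec}(W)$ is $\sqrt2$ times an isometric image of $(W_{ij})_{i<j}$. The matrices $P\otimes P$ and $P\otimes P-P'\otimes P'$ have spectral norm at most $1$. Their Frobenius norms are at most $K$ and $2\sqrt K\|P-P'\|_F$. Proposition \ref{prop:tools}(a) with $x=CN\log N$ gives (\ref{u1}) and (\ref{u2}). Hoeffding's inequality gives (\ref{u3}), because $\|P\bar PP\|_F\le\sqrt K$.

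For fixed $H$ and $H'$, the matrices $M$ lie in a linear space of dimension at most $2K^2$. The squared norm of the projection of $W$ onto this space is a quadratic form with mean $O(K^2)$, Frobenius norm $O(K)$ and spectral norm $O(1)$. By Proposition \ref{prop:tools}(a), whp it is $O(K^2+N\log N)$ for all pairs in the net. This gives (\ref{u4}). \qed

\subsection{Proof of Lemma \ref{lem:oracle}}

Let $\Lambda=I$ for the adjacency matrix and $\Lambda=N^{1/2}D^{-1/2}$ for the Laplacian. All expected degrees are at least $cN$, so whp the diagonal entries of $\Lambda$ lie in $[1,C]$. Put $Y=\Lambda A\Lambda$, $Y_*=\Lambda\mathcal A\Lambda$ and $\hat Y=\hat PY\hat P$. The matrix $Y_*$ has an exact OSNTF, whose factor $H_*$ is $\Lambda\Theta Z$ with normalized columns. Thus $\|Y-\hat Y\|_F\le\|Y-Y_*\|_F$, which means that
\[
\|\hat Y-Y_*\|_F^2\le2\ip{A-\mathcal A}{M},\qquad M=\Lambda(\hat Y-Y_*)\Lambda .
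\]
After normalizing columns, $M$ has the form required in (\ref{u4}). Also $A-\mathcal A$ differs from $A-\E A$ by a diagonal matrix of Frobenius norm at most $\sqrt N$. Hence whp $\|\hat Y-Y_*\|_F^2\le C(K^2+N\log N)$.

The matrix $Y_*$ has $K$ non-zero singular values, all at least $\theta_0^2|\lambda|$, and $(I-\hat P)\hat Y=0$. With $P_*=H_*H_*^T$ we get
\[
\delta K:=\|\hat P-P_*\|_F^2=2\|(I-\hat P)P_*\|_F^2\le C\,\frac{\|(I-\hat P)Y_*\|_F^2}{\lambda^2}\le C\,\frac{K^2+N\log N}{\lambda^2}.
\]

It remains to show that $r(\hat\pi)\le C\delta$. Let $R=\hat H^TH_*$, and let $p_{km}$ be the squared norm of column $m$ of $H_*$ on block $k$ of $\hat\pi$. Then $R_{km}^2\le p_{km}$ and $\sum_kp_{km}=1$. Let $k(m)$ maximize $p_{km}$, and put
\[
\delta_m=1-\sum_kR_{km}^2,\qquad \delta_m'=1-p_{k(m)m}\le\sum_{k\ne k'}p_{km}p_{k'm}.
\]
We have $\sum_m\delta_m=\delta K/2$. Since $\hat P$ vanishes on pairs separated by $\hat\pi$, we also have $\sum_m\delta_m'\le\delta K$. Therefore $R_{k(m)m}^2\ge1-\delta_m-\delta_m'>1/2$ for all but at most $3\delta K$ values of $m$. The corresponding labels $k(m)$ are distinct, because the rows of $R$ have norm at most one. Every non-zero entry of $H_*$ is at least $c/\sqrt s$, so at most $Cs\delta_m'$ nodes of community $m$ lie outside block $k(m)$. In total at most $3\delta Ks+Cs\delta K$ nodes are mis-clustered. \qed

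\subsection{Proof of Lemma \ref{lem:red}}

\emph{A common form for the two matrices.} Let $d\asymp N$ be the common expected degree, and let $Y=A$ or $Y=dL$. We claim that whp
\begin{equation}
\begin{gathered}
Y=buu^T+T,\qquad T=\lambda\bar P+W+E,\\
\max_i|u_i-1|\le C\sqrt{\log N/N},\qquad \|E\|_2^2\le C(s+\log N),\qquad \|W\|_2+\|T\|_2\le C\sqrt N.
\end{gathered}\label{form}
\end{equation}
For $Y=A$, take $u=\one$ and $E=(A-\E A-W)-aI$. The matrix in parentheses is block diagonal, with $K$ blocks of size $s$ and independent centered bounded entries above the diagonal. So Proposition \ref{prop:tools}(b) gives the bounds. For $Y=dL$, write $Y=\Lambda A\Lambda$ with $\Lambda=d^{1/2}D^{-1/2}$. By Hoeffding's inequality, $\|\Lambda-I\|_2\le C\sqrt{\log N/N}$ whp. Take $u=\Lambda\one$. Replacing the previous $T$ by $\Lambda T\Lambda$ changes it by $O(\sqrt{\log N})$ in spectral norm, and we absorb the change in $E$.

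\emph{Expansion of the objective.} Put $\omega=K\sqrt\ell\,(1+\tau_N)\asymp K\sqrt\ell+K\lambda^2$. By (R), $N\le\ell=o(\omega)$ and $\omega=o(KN)$. The following estimates hold whp, uniformly in $P\in\mathcal P$. Since $\tr P=\|P\|_F^2=K$, equation (\ref{split}) gives $\E\|PWP\|_F^2=\sigma^2K^2+O(K)$. Hence $\|PWP\|_F=O(K)$ by (\ref{u1}). Moreover,
\[
\|PEP\|_F^2\le CK(s+\log N)=o(\ell),\qquad |\lambda|\sqrt{K\ell}\le C\sqrt{\omega\ell}=o(\omega).
\]
Expanding the square and using (\ref{u3}) and (\ref{u1}), we find
\begin{equation}
\|PTP\|_F^2=\sigma^2K^2+K\lambda^2\gamma(P)+Q(P)+o(\omega)=\sigma^2K^2+O(\omega).\label{exp1}
\end{equation}

For $i\ne j$ we have $W_{ij}^2-\sigma^2=(1-2b)W_{ij}$. So the last sum in (\ref{split}) differs from its mean by at most $\|W\|_2\sum_iP_{ii}^2+K=O(K\sqrt N)$. This is $o(K\sqrt\ell)$, and therefore $Q(P)=2\sigma^2K\sqrt\ell\,X(P)+o(\omega)$. Also $|\gamma(P)-\gamma(P')|\le4\|P-P'\|_F/\sqrt K$. Together with (\ref{u2}), these facts show that
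\begin{equation}
\|PTP\|_F^2=\sigma^2K^2+2\sigma^2K\sqrt\ell\,\Phi(\pi)+o(\omega)\qquad\text{whenever }\|P-P_\pi\|_F^2=o(K).\label{exp2}
\end{equation}

\emph{Removing the weights.} Compare $\hat P$ with $P^u_z$ using Lemma \ref{lem:det}(b) and (\ref{exp1}). This gives $\|u-\hat Pu\|^2=O(\omega/N)=o(K)$. Since $\|u-\one\|^2=O(\log N)$, we get $\|\one-\hat P\one\|^2=o(K)$. Lemma \ref{lem:det}(a), applied with the vector $\one$, now gives $\|\hat P-P_{\hat\pi}\|_F^2=o(K)$. The same argument gives $\|P^u_\pi-P_\pi\|_F^2=O(\log N)$ for every $\pi$. Finally, optimality and Lemma \ref{lem:det}(b) imply that
\[
\|\hat PT\hat P\|_F^2\ge\|P^u_\pi TP^u_\pi\|_F^2-CN\qquad\text{for every }\pi.
\]
Apply (\ref{exp2}) to both sides to finish the proof. We have compared $\hat P$ only with the projections $P_\pi^u$, so the proof also applies to least squares, where $u=\one$. \qed

\subsection{Proof of Lemma \ref{lem:core}}

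(a) A reference block contains at most $1/\varepsilon$ cells of the core. To specify a type, list the labels of these cells for each reference block. Then assign each node to a position in its list or to the complement of the core, and give the block sizes. The number of types is thus at most
\[
(K+1)^{K/\varepsilon}(1+1/\varepsilon)^N2^N.
\]
This is $e^{o(\ell)}$, because $s\to\infty$ and $s\le K$. Given the type, there are at most $K^{N-|U|}$ ways to label the remaining nodes.

(b) Write $P_\pi=HH^T$ and $\bar P=\bar H\bar H^T$, where the columns are normalized block indicators. Let $n_k$ be the size of block $k$, and let $n_{km}$ be the size of its intersection with community $m$. Put $\tilde n_{km}=n_{km}$ for cells of the core and $\tilde n_{km}=0$ for the others. The matrices $R=H^T\bar H$ and $\tilde R=H^TI_U\bar H$ have spectral norm at most one, and their entries are $n_{km}/\sqrt{n_ks}$ and $\tilde n_{km}/\sqrt{n_ks}$. Hence
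\[
\|R\|_F^2-\|\tilde R\|_F^2=\|R-\tilde R\|_F^2\le\varepsilon\sum_{k,m}n_{km}/n_k=\varepsilon K.
\]
Since $\gamma=\|RR^T\|_F^2/K$, the number $\tilde\gamma=\|\tilde R\tilde R^T\|_F^2/K$ satisfies $|\gamma-\tilde\gamma|\le4\sqrt\varepsilon$.

Let $w_k$ and $x_m$ be the proportions of block $k$ and of community $m$ that lie in $U$. In the positive semidefinite order, $\tilde R\tilde R^T\preceq\diag(w_k)$ and $\tilde R^T\tilde R\preceq\diag(x_m)$. Therefore
\begin{equation}
\tilde\gamma\le\frac1K\sum_kw_k^2=w,\qquad \tilde\gamma\le\frac1K\sum_mx_m^2\le x.\label{gam}
\end{equation}
Also $K\gamma\le\|R\|_F^2=\ip{P_\pi}{\bar P}$ and $K\tilde\gamma\le\|\tilde R\|_F^2\le Kx$. This proves the first line of (b).

Under any matching of the labels, the correctly clustered nodes form $K$ cells. Those outside the core contain at most $\varepsilon N$ nodes, so $1-r(\pi)\le x+\varepsilon$.

For the other direction, $\ip{\tilde P_\pi}{I_U\bar PI_U}=\|\tilde R\|_F^2$ and (\ref{gam}) give
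\[
\|\tilde P_\pi-I_U\bar PI_U\|_F^2\le\delta K,\qquad \delta=w+x-2\tilde\gamma .
\]
An ordered pair of core nodes in the same community but in different blocks contributes $s^{-2}$ to the left side. Thus $\sum_mx_m^2-\sum_{k,m}\tilde n_{km}^2/s^2\le\delta K$. For a node $i$ in cell $(k,m)$, put $\alpha_i=n_{km}/s$ and $\beta_i=n_{km}/n_k$. We have shown that
\[
\frac1N\sum_{i\in U}\alpha_i\ge\tilde\gamma-\delta,\qquad \frac1N\sum_{i\in U}\beta_i=\frac{\|\tilde R\|_F^2}K\ge\tilde\gamma .
\]
By Markov's inequality, the proportion of nodes with both $\alpha_i>1/2$ and $\beta_i>1/2$ is at least
\[
x-2(x-\tilde\gamma+\delta)-2(x-\tilde\gamma)=x-6(x-\tilde\gamma)-2(w-\tilde\gamma).
\]
Each block and each community contains at most one cell of such nodes. So one permutation of the labels classifies all of them correctly. \qed

\subsection{Proof of Lemma \ref{lem:mgf}}

Put $\mu=\sqrt\ell/(2\sigma^2K)$, which tends to zero by (R). Index unordered pairs of distinct nodes by $e=\{i,j\}$ and $f=\{i',j'\}$. Then $\ell\sum_kt_kX(P_k)=\mu G$, where
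\[
G=\sum_{e\ne f}M_{ef}W_eW_f,\qquad M_{ij,i'j'}=2\sum_kt_k\big[(P_k)_{ii'}(P_k)_{jj'}+(P_k)_{ij'}(P_k)_{ji'}\big].
\]

\emph{The variance.} We have $V:=\mathrm{Var}(G)=2\sigma^4\sum_{e\ne f}M_{ef}^2$. Summing instead over all ordered quadruples gives
\[
\sum_{i,j,i',j'}M_{ij,i'j'}^2=8\sum_{k,m}t_kt_m\Big(\ip{P_k}{P_m}^2+\tr\big[(P_kP_m)^2\big]\Big),
\]
and the traces lie in $[0,K]$. Each $(e,f)$ corresponds to four quadruples. Hence
\begin{equation}
V\le4\sigma^4K^2\Big(\sum_{k,m}t_kt_m\kappa(P_k,P_m)+o(1)\Big)=O(K^2).\label{var}
\end{equation}
If the partitions are balanced, each row of $P_k$ has at most $s$ non-zero entries, all equal to $1/s$. The quadruples with $i=j$ or $i'=j'$ then contribute $O(N/s^2)$, and those with $\{i,j\}=\{i',j'\}$ contribute $O(N^2/s^4)$. Both are $o(K^2)$, so the inequality in (\ref{var}) is an equality. It remains to prove that
\begin{equation}
\log\E e^{\mu G}=\mu^2V/2+o(\ell).\label{mgf}
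\end{equation}

\emph{The exponential moment.} Order the pairs and write $G=\sum_eW_ey_e$, with $y_e=2\sum_{f<e}M_{ef}W_f$. Each $P_k$ is non-negative with row sums at most one. So the absolute row and column sums of $M$ are bounded. It follows that $|y_e|\le C$, and that the strictly lower triangular part of $M$ has bounded spectral norm. Thus $\Gamma=\sigma^2\sum_ey_e^2$ is a quadratic form in $(W_e)$ with mean $V$, spectral norm $O(1)$ and Frobenius norm $O(K)$. By Proposition \ref{prop:tools}(a), uniformly for bounded real $h$,
\begin{equation}
\log\E e^{h\mu^2\Gamma}=h\mu^2V+O(\mu^4K^2)=h\mu^2V+o(\ell).\label{qv}
\end{equation}

Let $\psi(t)=\log\E e^{tW_e}$ and $\Psi(t)=\sum_e\psi(ty_e)$. Successive conditioning gives $\E e^{tG-\Psi(t)}=1$. Since the $y_e$ are bounded, $\Psi(t)=\frac12t^2\Gamma(1+O(|t|))$ as $t\to0$, with a deterministic constant. Fix conjugate exponents $p,p'>1$. H\"older's inequality and (\ref{qv}) give
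\[
\log\E e^{\mu G}\le\frac1{p'}\log\E e^{(p'/p)\Psi(p\mu)}=\frac p2\mu^2V+o(\ell).
\]
Applying H\"older's inequality to $\E e^{\mu G/p-\Psi(\mu/p)}=1$ gives
\[
\log\E e^{\mu G}\ge-\frac p{p'}\log\E e^{-p'\Psi(\mu/p)}=\frac1{2p}\mu^2V+o(\ell).
\]
Since $\mu^2V=O(\ell)$, letting $p$ decrease to $1$ proves (\ref{mgf}). \qed

\subsection{Proof of Lemma \ref{lem:upper}}

Fix $\eta>0$. Since $\kappa(\tilde P_\pi,\tilde P_\pi)\le1$, Lemma \ref{lem:mgf} and Chernoff's bound give
\[
\PP\big(X(\tilde P_\pi)>\eta\big)\le e^{-\eta^2\ell/2+o(\ell)}.
\]
There are only $e^{o(\ell)}$ matrices $\tilde P_\pi$, so whp $X(\tilde P_\pi)\le\eta$ for all $\pi$.

By (\ref{core}), the quadratic form in Lemma \ref{lem:mgf} that corresponds to $X(P_\pi)-X(\tilde P_\pi)$ equals $1-2w^2+w^2=1-w^2$. Put $V=1-w^2+\eta$ and $t=\sqrt{2V(1-x+\eta)}$. Chernoff's bound with the bounded multiplier $t/V$ gives
\[
\PP\big(X(P_\pi)-X(\tilde P_\pi)>t\big)\le e^{-(1-x+\eta)\ell+o(\ell)}.
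\]
By Lemma \ref{lem:core}(a), these probabilities sum over all $\pi$ to at most $e^{-\eta\ell+o(\ell)}$. As $\eta$ is arbitrary, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:lower}}

For $q=1$ take $\pi=z$, since $X(\bar P)\overset p\to0$ by Lemma \ref{lem:mgf}. Now let $q<1$. Let $\mathcal F$ be the set of balanced partitions that agree with $z$ on the first $K_0=\lceil qK\rceil$ communities. Every $\pi\in\mathcal F$ has $\gamma(P_\pi)\ge q$, and
\[
|\mathcal F|=\frac{((K-K_0)s)!}{(s!)^{K-K_0}}=e^{(1-q)\ell+o(\ell)}.
\]
Let $P_0$ project onto the span of the indicators of these $K_0$ communities. Put
\[
\zeta_\pi=X(P_\pi)-X(P_0),\qquad V=1-q^2,\qquad t=\sqrt{2(1-q)V},\qquad h=t/V,
\]
so that $ht-h^2V/2=1-q$. We first prove that
\begin{equation}
\PP\Big(\max_{\pi\in\mathcal F}\zeta_\pi\ge t\Big)\ge e^{-o(\ell)}.\label{weak}
\end{equation}

\emph{Covariances.} For $\pi,\pi'\in\mathcal F$, form the core of $\pi'$ \emph{with $\pi$ as the reference partition}. Let $\tilde P$, $x$ and $w$ be the quantities in (\ref{core}), and put $y=\ip{\tilde P}{P_\pi}/K$. If $\tilde n_{km}$ are the sizes of the cells of this core, with $k$ indexing the blocks of $\pi'$, then
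\[
y=\frac1K\sum_{k,m}\Big(\frac{\tilde n_{km}}s\Big)^2,\qquad w=\frac1K\sum_k\Big(\sum_m\frac{\tilde n_{km}}s\Big)^2,\qquad x=\frac1K\sum_{k,m}\frac{\tilde n_{km}}s .
\]
The core contains the $K_0$ common blocks. Therefore
\[
q\le y\le w\le x,\qquad y\le\ip{P_{\pi'}}{P_\pi}/K\le y+\varepsilon,
\]
and the inner product of $P_0$ with each of $P_0$, $\tilde P$, $P_\pi$ and $P_{\pi'}$ is $K_0$. Write $\zeta_{\pi'}=\alpha+\beta$, where
\[
\alpha=X(\tilde P)-X(P_0),\qquad\beta=X(P_{\pi'})-X(\tilde P),
\]
and put $\rho=(y^2-q^2)/V\in[0,1]$. Given $\pi$, both $\alpha$ and $\rho$ depend only on the type of $\pi'$. Extend $\kappa$ bilinearly to linear combinations of the variables $X(\cdot)$. Up to uniform $o(1)$ errors,
\begin{equation}
\begin{gathered}
\kappa(\zeta_\pi,\zeta_\pi)=V,\qquad \kappa(\alpha,\zeta_\pi)=\rho V,\qquad\kappa(\alpha,\alpha)=w^2-q^2\le1,\\
\kappa(\beta,\zeta_\pi)=0,\qquad\kappa(\beta,\beta)=1-w^2\le1-y^2=(1-\rho)V.
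\end{gathered}\label{cov}
\end{equation}

\emph{First moment.} Fix $\eta>0$. Let $\mathcal G_\pi$ be the event that $t\le\zeta_\pi\le t+\eta$, and that $\alpha-\rho\zeta_\pi\le\eta$ for every type of $\pi'\in\mathcal F$ relative to $\pi$.

The law of $\zeta_\pi$ does not depend on $\pi\in\mathcal F$. By Lemma \ref{lem:mgf}, $\ell^{-1}\log\E e^{\ell\nu\zeta_\pi}\to\nu^2V/2$ for every real $\nu$. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{dz}, $\zeta_\pi$ therefore satisfies a large deviation principle with speed $\ell$ and rate function $\zeta^2/(2V)$. In particular,
\[
\PP(t<\zeta_\pi<t+\eta)\ge e^{-(1-q)\ell-o(\ell)}.
\]
For each type, apply Chernoff's bound to $h\zeta_\pi+\eta(\alpha-\rho\zeta_\pi)$. Lemma \ref{lem:mgf} and (\ref{cov}) give
\[
\PP(\zeta_\pi\ge t,\ \alpha-\rho\zeta_\pi>\eta)\le e^{-(1-q+\eta^2/2)\ell+o(\ell)}.
\]
There are $e^{o(\ell)}$ types, so $\PP(\mathcal G_\pi)\ge e^{-(1-q)\ell-o(\ell)}$. Hence the number $\mathcal N$ of $\pi\in\mathcal F$ for which $\mathcal G_\pi$ occurs satisfies $\E\mathcal N\ge e^{-o(\ell)}$.

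\emph{Second moment.} On $\mathcal G_\pi\cap\mathcal G_{\pi'}$ we have $\alpha\le\rho t+2\eta$ and $\alpha+\beta\ge t$. Thus $\zeta_\pi+\beta\ge(2-\rho)t-2\eta$. By (\ref{cov}), $\kappa(\zeta_\pi+\beta,\zeta_\pi+\beta)\le(2-\rho)V+o(1)$. Chernoff's bound with multiplier $h$ gives
\[
\PP(\mathcal G_\pi\cap\mathcal G_{\pi'})\le\exp\big\{-(2-\rho)(1-q)\ell+2h\eta\ell+o(\ell)\big\}.
\]
For fixed $\pi$, the type of $\pi'$ contains at most $e^{(1-x)\ell}$ partitions. Since $x\ge y\ge q$,
\[
1-x\le1-y\le\frac{1-y^2}{1+q}=(1-\rho)(1-q).
\]
Summing within types, then over types, and then over $\pi$, we obtain
\[
\E\mathcal N^2\le|\mathcal F|\,e^{-(1-q)\ell+2h\eta\ell+o(\ell)}=e^{2h\eta\ell+o(\ell)}.
\]
Hence $\PP(\mathcal N>0)\ge(\E\mathcal N)^2/\E\mathcal N^2\ge e^{-2h\eta\ell-o(\ell)}$. The event in (\ref{weak}) contains $\{\mathcal N>0\}$ and does not depend on $\eta$. This proves (\ref{weak}).

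\emph{Amplification.} The function $g=\max_{\pi\in\mathcal F}\|P_\pi WP_\pi\|_F$ is convex and $\sqrt2$-Lipschitz in $(W_{ij})_{i<j}$. Since the partitions are balanced, (\ref{split}) gives
\begin{equation}
g^2=2\sigma^2K\sqrt\ell\,\max_{\pi\in\mathcal F}X(P_\pi)+s^{-2}\|W\|_F^2+O(K),\label{g}
\end{equation}
with a deterministic bound on the error. Fix $\eta>0$. By Hoeffding's inequality and Lemma \ref{lem:mgf}, the bounds
\[
\big|s^{-2}\|W\|_F^2-\sigma^2K^2\big|\le\eta\sigma^2K\sqrt\ell\qquad\text{and}\qquad X(P_0)\ge-\eta
\]
fail with probability at most $e^{-c\eta^2\ell}$ for large $N$. So (\ref{weak}) shows that, with probability at least $e^{-o(\ell)}$,
\[
g\ge g_0:=\big(\sigma^2K^2+2\sigma^2K\sqrt\ell\,(t-2\eta)\big)^{1/2}\asymp K.
\]
By Proposition \ref{prop:tools}(c), the median of $g$ is at least $g_0-o(\sqrt\ell)$. A second application shows that $g\ge g_0-o(\sqrt\ell)$ whp, and so $g^2\ge g_0^2-o(K\sqrt\ell)$. Returning to (\ref{g}), whp $\max_{\mathcal F}X(P_\pi)\ge t-3\eta$. As $\eta$ is arbitrary, the lemma follows. \qed

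\subsection{Proof of Theorem \ref{th:sbm} and Corollary \ref{cor}}

Let $\gamma$, $x$ and $w$ be the values for $\hat\pi$. Suppose first that $\tau<\infty$. The function (\ref{f}) has the strictly decreasing derivative
\[
f_\tau'(q)=\frac\tau2-\frac{1+3q}{\sqrt{2(1+q)}}.
\]
So it has a unique maximizer $q_*$ on $[0,1]$. We have $q_*=0$ for $\tau\le\sqrt2$ and $q_*=1$ for $\tau\ge4$. In between, $\sqrt{1+q_*}=(\tau+\sqrt{\tau^2+48})/(6\sqrt2)$. In all cases $q_*=1-\varrho(\tau)$.

Combine Lemmas \ref{lem:red} and \ref{lem:upper} with Lemma \ref{lem:lower} for $q=q_*$, and recall Lemma \ref{lem:core}(b). Whp,
\[
\frac{\tau\gamma}2+\sqrt{2(1-x)(1-w^2)}\ge f_\tau(q_*)-o(1),\qquad \gamma\le\min(x,w)+o(1).
\]
Consider these inequalities on $[0,1]^3$ without their error terms. The second shows that the left side of the first is at most $f_\tau(\gamma)$. Hence $\gamma=q_*$ and $(1-x)(1-w^2)=(1-q_*)(1-q_*^2)$. Since $x,w\in[q_*,1]$, this forces $x=w=q_*$. By compactness, $(\gamma,x,w)\overset p\to(q_*,q_*,q_*)$.

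If $\tau=\infty$, the same lemmas with $q=1$ give $\tau_N\gamma/2+\sqrt2\ge\tau_N/2-o(\tau_N)$ whp. So $\gamma$, $x$ and $w$ all tend to $q_*=1$. In both cases, Lemma \ref{lem:core}(b) shows that $1-r(\hat\pi)$ and $\ip{P_{\hat\pi}}{\bar P}/K$ tend to $q_*$. By Lemma \ref{lem:red} we may replace $P_{\hat\pi}$ by $\hat P$. This proves the theorem.

For the corollary, split the sequence according to whether $K\le N^{3/5}$. If so, Lemma \ref{lem:oracle} gives consistency, and $K/K_*\to0$. Otherwise (R) holds, and
\[
\tau_N=(K_*/K)^2\sqrt{12\log N/\log K}.
\]
The square root is bounded above and below, and it tends to $4$ when $0<t<\infty$. Thus $\tau_N\to4/t^2$, and the theorem applies. \qed

\subsection{Proof of Theorem \ref{th:dc}}

Part (a) follows from Lemma \ref{lem:oracle}, whose bound is $O(K^3/N^2+K\log N/N)$.

For (b), take $\Lambda=\Lambda_0=I$ for the adjacency matrix. For the Laplacian, take $\Lambda=(b\sum_j\theta_j)^{1/2}D^{-1/2}$ and $\Lambda_0=\Theta^{-1/2}$. Whp $D_{ii}=b\theta_i\sum_j\theta_j+O(\sqrt{N\log N})$ for all $i$, so $\|\Lambda-\Lambda_0\|_2=O(\sqrt{\log N/N})$. In this proof let $W=\Lambda_0(A-\E A)\Lambda_0$ and $u=\Lambda\Theta\one$. Whp the entries of $u$ lie in $[c,C]$, and
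\[
\Lambda A\Lambda=buu^T+T,\qquad \|T-W\|_2\le C(s+\sqrt{\log N})=o(\sqrt K),\qquad\|T\|_2\le C\sqrt N.
\]
Here $T-W$ contains the whole community signal, and $s=o(\sqrt K)$ because $K/N^{2/3}\to\infty$. In particular, $\|P(T-W)P\|_F=o(K)$ for all $P\in\mathcal P$.

Let $\mu_P$ be the probability measure on $[\theta_0,1]$ which puts mass $P_{ii}/K$ at $\theta_i$ for each $i$. The variance of $W_{ij}$ is $b\theta_i\theta_j(1-b\theta_i\theta_j)$ for $A$ and $b(1-b\theta_i\theta_j)$ for $L$. Also $\E\|PWP\|_F^2=\sum_{i\ne j}P_{ii}P_{jj}\mathrm{Var}(W_{ij})+O(K)$. So (\ref{u1}) shows that, whp and uniformly in $P$,
\begin{equation}
\|PTP\|_F^2=K^2\big(\mathcal V(\mu_P)+o(1)\big),\qquad
\mathcal V(\mu)=\begin{cases}bm_1^2-b^2m_2^2&\text{for }A,\\ b-b^2m_1^2&\text{for }L,\end{cases}\label{dc}
\end{equation}
where $m_1$ and $m_2$ are the first two moments of $\mu$. In both cases $\mathcal V$ has a unique maximizer, which is a point mass at some $\theta_*\in[\theta_0,1]$. For $L$ this is clear, with $\theta_*=\theta_0$. For $A$ we have $\mathcal V(\mu)\le bm_2(1-bm_2)$, with equality exactly for point masses, and the right side is strictly concave in $m_2$.

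Let $\pi$ have as singleton blocks the $K-1$ nodes whose parameters are closest to $\theta_*$, with all other nodes in one block. Since $K=o(N)$ and $\theta_*$ is in the support of the limit law, the measure associated with $P^u_\pi$ converges to the point mass at $\theta_*$. Compare $\hat P$ with $P^u_\pi$ using Lemma \ref{lem:det}(b) and (\ref{dc}). Whp,
\[
\mathcal V(\mu_{\hat P})\ge\max\mathcal V-o(1),\qquad \|u-\hat Pu\|^2=o(K^2/N)=o(K).
\]
Fix $\eta>0$ and let $B=\{i:|\theta_i-\theta_*|>\eta\}$. By weak compactness and uniqueness of the maximizer, $\sum_{i\in B}\hat P_{ii}=o(K)$. Put $P'=P^u_{\hat\pi}$. The matrix $\hat P-P'$ has rank at most $2K$, so Lemma \ref{lem:det}(a) gives
\[
\sum_i|\hat P_{ii}-P'_{ii}|\le\sqrt{2K}\,\|\hat P-P'\|_F=o(K).
\]
Thus $\sum_{i\in B}P'_{ii}=o(K)$.

A node in a block of $\hat\pi$ of size at most $s/\eta$ has $P'_{ii}\ge c\eta/s$. So these blocks contain only $o(N)$ nodes of $B$. There are at most $\eta K$ larger blocks, and each contains at most $s$ correctly clustered nodes. Hence whp
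\[
1-r(\hat\pi)\le\frac{N-|B|}N+\eta+o(1).
\]
The limit law has no atom at $\theta_*$. Letting $N\to\infty$ and then $\eta\to0$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:spec}}

Let $Y=A$ or $Y=dL$ as in (\ref{form}). Form $Y^0$ in the same way from $A^0$, using the same $d$ and giving zero rows to isolated nodes. We have $\|A-A^0\|_2\le s$, and corresponding degrees differ by at most $s$. Whp all degrees are of order $N$, and then $\|Y-Y^0\|_2\le Cs=o(\sqrt N)$. By (\ref{form}), each of $Y$ and $Y^0$ differs from $W$ by a rank one matrix plus a matrix of norm $o(\sqrt N)$. By Wigner's theorem \cite{agz}, after division by $\sigma\sqrt N$ their empirical spectral distributions converge in probability to the semicircle law on $[-2,2]$.

Fix $\eta\in(0,1)$. Since $K=o(N)$, whp all the eigenvalues selected by $\Pi$ exceed $(2-\eta)\sigma\sqrt N$ in absolute value. Let $\Pi^0$ be the spectral projection of $Y^0$ for the eigenvalues of absolute value at least $(2-2\eta)\sigma\sqrt N$. A selected unit eigenvector $y$, with eigenvalue $\nu$, satisfies $\|(Y^0-\nu I)y\|\le Cs$. Hence $\|(I-\Pi^0)y\|\le Cs/(\eta\sigma\sqrt N)=o(1)$, and
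\[
\|\bar P\Pi\|_F\le\|\bar P\Pi^0\|_F+o(\sqrt K).
\]
The law of $A^0$ is invariant under permutations of the nodes, so $\E\Pi^0$ is a linear combination of $I$ and $J$. Its eigenvalue on $\one$ is at most $1$, and its eigenvalue on $\one^\perp$ is at most $\E\tr\Pi^0/(N-1)$. Therefore $\E\|\bar P\Pi^0\|_F^2\le1+K(m_\eta+o(1))$, where $m_\eta$ is the semicircle measure of $\{t:|t|\ge2-2\eta\}$. Since $m_\eta\to0$ as $\eta\to0$, Markov's inequality gives $\ip\Pi{\bar P}/K=\|\bar P\Pi\|_F^2/K\overset p\to0$. \qed

\end{document}
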